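\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\bv}{{\bf v}}
\newcommand{\by}{{\bf y}}
\newcommand{\br}{{\bf r}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bw}{{\bf w}}
\newcommand{\V}{\mathcal V}
\newcommand{\Kr}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\Large\bf Deflation without accurate eigenvectors: uniform convergence and worst-case cost of thick restarting for $\varphi$-functions of Hermitian matrices
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Thick restarting keeps $q$ approximate eigenvectors from one Krylov cycle to the next, in the hope that the method will converge as if $q$ eigenvalues had been removed. The usual explanation assumes that these vectors are accurate. We show that no such assumption is needed for a Hermitian positive semidefinite matrix $A$, in exact arithmetic, when the $q$ smallest Ritz or harmonic Ritz values are kept. First, we prove an error bound for $\varphi$-functions, and for all completely monotone functions, whose rate is governed by the $(q+1)$-th eigenvalue. It holds from the first cycle, at every restart length, and its constants depend neither on the starting vector nor on the gaps between eigenvalues. The exponent is optimal in the stiff limit, and is always within a factor $2\kappa/(\kappa-1)$ of optimal, where $\kappa$ is the condition number of the shifted and deflated problem. Second, we determine the worst-case cost. Let the basis size $k$ and $q$ be fixed, let $\|A\|_2\le L$, and let at most $q$ eigenvalues lie below $a$. In a stiff, high-accuracy limit, computing $\varphi_\ell(-tA)\bv$ to accuracy $\eps$ takes
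\[
(1+o(1))\,\frac{L}{2(k-q)}\,\min\Big\{t,\ \frac{\log(1/\eps)}{a}\Big\}
\]
matrix-vector products in the worst case, with either the Arnoldi or the harmonic Arnoldi projection. This identifies the threshold at which thick restarting overtakes plain restarting.

\medskip
\noindent{\bf Keywords:} $\varphi$-functions, Matrix exponential, Harmonic Arnoldi method, Thick restarting, Deflation, Gauss quadrature.

\noindent{\bf AMS classifications:} 65F60, 65F10, 65F15.
\end{abstract}

\section{Introduction}

The main cost of an exponential integrator \cite{HO} lies in the vectors
\begin{equation}\label{problem}
\varphi_\ell(-tA)\bv,\qquad \ell=0,1,2,\ldots,
\end{equation}
where $A$ is a large matrix and
\[
\varphi_0(z)=e^z,\qquad \varphi_\ell(z)=\frac1{(\ell-1)!}\int_0^1e^{(1-u)z}u^{\ell-1}\,du\quad(\ell\ge1).
\]
Krylov methods for \eqref{problem} are restarted when their basis becomes too large to store, and restarting slows them down. A standard remedy is to keep a few approximate eigenvectors at each restart. This strategy comes from eigenvalue computations \cite{Sor,Mor96,WS} and linear systems \cite{Mor02,AMNW}. Eiermann, Ernst and G\"uttel \cite{EEG} carried it over to matrix functions. Wu, Zhang and Xu \cite{WZX} combined it with the residual of \cite{BGH} and a harmonic projection. They obtained the thick-restarted Arnoldi algorithm (TRA) and the thick-restarted harmonic Arnoldi algorithm (TRHA), which compute all the vectors \eqref{problem} in one search space.

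Convergence theory for restarted methods does not account for the retained vectors. Superlinear convergence for entire functions of order one was proved in \cite{EE}, and restart length one was studied in \cite{AEEG}. For Stieltjes functions, convergence at every restart length was proved in \cite{FGS}, at a rate governed, in the Hermitian case, by the smallest eigenvalue. We refer to \cite{Survey,GLN} for extensions to Laplace transforms and to sketched methods. Methods that compress the Lanczos basis by a rational Krylov space have strong guarantees \cite{CS,CKS}, but they are different algorithms.

The benefit of thick restarting itself has been explained conditionally. Saad's bounds \cite{Saad} assume that the retained space is nearly invariant. The analysis in \cite{EEG} describes the interpolation nodes and the deflation that ultimately takes place. Section 5 of \cite{WZX} estimates the error by the residual norm of a retained vector times a contour integral, and gives no rate. For Hermitian eigenvalue problems, convergence of the Ritz pairs is known \cite{Sor,Ais}, as are Chebyshev estimates that apply once a Ritz value has passed the neighbouring eigenvalue \cite{Kny}. However, the time needed to reach that stage is unbounded, since $\bv$ may be almost orthogonal to a wanted eigenvector. An argument that waits for accurate eigenvectors therefore cannot bound the cost uniformly in $\bv$. To our knowledge, it has been open whether thick restarting deflates in such a uniform sense, and how much work it saves.

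In this paper, we answer both questions for Hermitian positive semidefinite matrices in exact arithmetic. Let $k$ be the dimension of the search space, let the $q$ smallest (harmonic) Ritz values be kept, and put $p=k-q$. Suppose that
\begin{equation}\label{spec}
{\rm spec}(A)\subset\{\lambda_1,\ldots,\lambda_q\}\cup[a,L],\qquad 0\le\lambda_1<\cdots<\lambda_q<a<L.
\end{equation}
One may take $a$ to be the $(q+1)$-th distinct eigenvalue, and eigenspaces orthogonal to $\bv$ may be ignored.

First, we prove that the polynomial formed from the discarded Ritz values satisfies an energy inequality for the \emph{exactly} deflated problem (Lemma \ref{key}). The inequality involves the true eigenvalues $\lambda_i$, although the algorithm never knows them, and it holds however poor the retained vectors are. Second, we deduce an error bound whose rate is governed by $[a,L]$ and whose constants are independent of $\bv$ and of the gaps (Theorem \ref{main}). It covers $\varphi$-functions, Stieltjes functions and positive definite linear systems. Third, we construct slowly converging examples and obtain the worst-case number of matrix-vector products, including its leading constant, in the stiff limit (Theorem \ref{law}). In that limit, thick restarting has the smaller worst-case cost when $ta$ exceeds $(k/p)\log(1/\eps)$, and the larger one below this threshold.

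The rest of the paper has three sections. Section 2 describes the algorithms by polynomials and relates the error to a residual. Section 3 proves the deflation theorem. Section 4 treats the cost and the lower bounds.

\section{The thick-restarted Arnoldi and harmonic Arnoldi algorithms}

In this section, we recall the algorithms of \cite{WZX} and collect their elementary properties. Throughout, $A$ is Hermitian and satisfies \eqref{spec}, $p\ge1$, and $\gamma\ge0$. Plain restarting is the case $q=0$. In that case we allow $a=0$ and put $\lambda_1=a$.

\subsection{The algorithms and their polynomials}

The residual of an approximation $\by(t)$ to $\varphi_\ell(-tA)\bv$ is
\[
-A\by(t)-\by'(t)\quad(\ell=0),\qquad
-A\by(t)-\frac\ell t\by(t)+\frac{\bv}{t(\ell-1)!}-\by'(t)\quad(\ell\ge1).
\]
We write $\Kr_j(A,\bw)={\rm span}\{\bw,A\bw,\ldots,A^{j-1}\bw\}$.

\begin{algorithm}\label{alg}
{\bf Thick restarting for $\varphi$-functions (TRA if $\gamma=0$, TRHA if $\gamma>0$)}\\
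{\bf Step 1.} Put $\V_1=\Kr_k(A,\bv)$, $\by_{\ell,0}={\bf 0}$ and $m=1$.\\
{\bf Step 2.} Find $\by_{\ell,m}(t)\in\by_{\ell,m-1}(t)+\V_m$, with $\by_{\ell,m}(0)=\bv/\ell!$, whose residual is orthogonal to $(I+\gamma A)\V_m$ for all $t>0$.\\
{\bf Step 3.} Compute the pairs $(\theta_i^{(m)},\bx_i)$ with $\bx_i\in\V_m$ and $A\bx_i-\theta_i^{(m)}\bx_i\perp(I+\gamma A)\V_m$, ordered so that $\theta_1^{(m)}<\cdots<\theta_k^{(m)}$. Their residuals are parallel to one vector $\bw_m$.\\
{\bf Step 4.} Put $\V_{m+1}={\rm span}\{\bx_1,\ldots,\bx_q\}+\Kr_p(A,\bw_m)$, increase $m$, and go to Step 2.
\end{algorithm}

The first $m$ cycles use $q+mp$ matrix-vector products. We assume that the small differential equations in Step 2 are solved exactly. We also assume that $\dim\Kr_{k+1}(A,\bv)=k+1$, since otherwise the first cycle gives the exact solution.

The projections in Steps 2 and 3 are orthogonal in the inner product with norm
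\[
\|\bx\|_\gamma=\big(\bx^{\rm H}(I+\gamma A)\bx\big)^{1/2},\qquad
\|\bx\|_2\le\|\bx\|_\gamma\le\sqrt{1+\gamma L}\,\|\bx\|_2,
\]
and $A$ is self-adjoint in this inner product. Thus TRA and TRHA can be treated together, and we call the $\theta_i^{(m)}$ Ritz values in both cases. Let $\mu$ be the measure on ${\rm spec}(A)$ for which $\|Q(A)\bv\|_\gamma^2=\int|Q|^2d\mu$ for all polynomials $Q$. Define
\[
\pi_m(\lambda)=\prod_{i\le q}(\theta_i^{(m)}-\lambda),\qquad
\sigma_m(\lambda)=\prod_{i>q}(\theta_i^{(m)}-\lambda),
\]
and
\[
\omega_m=\sigma_1\cdots\sigma_m,\qquad \Omega_m=\pi_m\omega_m,\qquad d\mu_m=\omega_m^2\,d\mu,
\]
with $\pi_0=\omega_0=1$. The zeros of $\pi_m$ are the \emph{retained} values of cycle $m$. The zeros of $\omega_m$ are all the values \emph{discarded} so far.

We use two classical facts \cite{Sze} about a positive measure with finite support of more than $k$ points. Its $k$-th orthogonal polynomial has $k$ simple real zeros, and each of the $k+1$ open intervals that they determine contains a point of the support. The Gauss rule with these zeros as nodes has positive weights and is exact for degree at most $2k-1$.

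For $z<\lambda_1$, let $\bx_0(z)={\bf 0}$, and let $\bx_m(z)\in\bx_{m-1}(z)+\V_m$ be determined by
\[
\br_m(z):=\bv-(A-zI)\bx_m(z)\perp(I+\gamma A)\V_m .
\]
We put $\rho_m(z)=\|\br_m(z)\|_\gamma/\|\bv\|_\gamma$. The following description is essentially known \cite{Sor,Mor96,EEG}.

\begin{prop}\label{struct}
For every $m\ge1$, the measure $\mu_{m-1}$ has more than $k$ support points, its $k$-th orthogonal polynomial is $\pi_m\sigma_m$, and
\begin{equation}\label{res}
\V_m=\Kr_k\big(A,\omega_{m-1}(A)\bv\big),\qquad \br_m(z)=\frac{\Omega_m(A)\bv}{\Omega_m(z)} .
\end{equation}
The discarded values lie in $(a,L)$, and $\lambda_i<\theta_i^{(m+1)}\le\theta_i^{(m)}$ for $i\le q$.
\end{prop}

\begin{proof}
The statements on $\V_1$ and $\mu_0$ hold by assumption. Suppose that $\V_m=\Kr_k(A,\psi)$ with $\psi=\omega_{m-1}(A)\bv$, and that $\mu_{m-1}$ has more than $k$ support points. Let $\chi$ be its $k$-th orthogonal polynomial. The Ritz values are the zeros of $\chi$, so we may take $\chi=\pi_m\sigma_m$. The Ritz vectors are $\chi_i(A)\psi$ with $\chi_i=\chi/(\theta_i^{(m)}-\lambda)$, and $\bw_m$ is parallel to $\chi(A)\psi$.

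The retained vectors therefore span $\Kr_q(A,\sigma_m(A)\psi)$. Adding $\Kr_p(A,\bw_m)$ gives $\Kr_k(A,\omega_m(A)\bv)$. At least $k+1$ support points of $\mu_{m-1}$ are not zeros of $\chi$, and they remain in the support of $\mu_m$.

By induction, $\br_{m-1}(z)=Q(A)\psi$ with $\deg Q\le q$ and $Q(z)=1/\omega_{m-1}(z)$. The update changes $Q$ by a multiple of $\lambda-z$ of degree at most $k$, and makes it orthogonal to all polynomials of degree below $k$. The result is $\chi/(\chi(z)\omega_{m-1}(z))$, which proves \eqref{res}.

Finally, at least $i$ support points lie below $\theta_i^{(m)}$, and at least one lies above $\theta_k^{(m)}$. This gives the stated inclusions. Monotonicity follows from the Courant--Fischer theorem, because $\V_{m+1}$ contains the retained vectors.
\end{proof}

Let $C_p$ denote the Chebyshev polynomial of the first kind. The next estimate is the usual one for restarted conjugate gradients. It takes no advantage of the retained vectors.

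\begin{prop}\label{plain}
For $\zeta<\lambda_1$ and $m\ge0$,
\begin{equation}\label{cheb}
\rho_m(\zeta)\le\sqrt{\frac{L-\zeta}{\lambda_1-\zeta}}\;
C_p\Big(1+2\,\frac{\lambda_1-\zeta}{L-\lambda_1}\Big)^{-m}.
\end{equation}
\end{prop}

\begin{proof}
Let $\chi=\pi_m\sigma_m$. If $\deg Q\le k$ and $Q(\zeta)=\chi(\zeta)$, then $(Q-\chi)/(\lambda-\zeta)$ is orthogonal to $\chi$ with respect to $\mu_{m-1}$. Hence $\chi$ minimizes $\int Q^2(\lambda-\zeta)^{-1}d\mu_{m-1}$ among such real $Q$. Compare it with a multiple of $\pi_{m-1}(\lambda)\,C_p\big((L+\lambda_1-2\lambda)/(L-\lambda_1)\big)$. It follows that
\[
\int\frac{\Omega_m(\lambda)^2}{\Omega_m(\zeta)^2}\,\frac{d\mu}{\lambda-\zeta}
\]
decreases in each cycle by at least the square of the Chebyshev factor in \eqref{cheb}. Now use $\lambda_1-\zeta\le\lambda-\zeta\le L-\zeta$.
\end{proof}

We will also use
\begin{equation}\label{logC}
\frac{2p^2y}{1+p^2y}\le\log C_p(1+2y)\le2p^2y,\qquad y\ge0 .
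\end{equation}
Indeed, $C_p(1)=1$ and $C_p'(1)=p^2$, the function $C_p$ is convex and log-concave on $[1,\infty)$, and $\log(1+w)\ge2w/(2+w)$ for $w\ge0$.

\subsection{From the shifted residual to the error}

For $\ell\ge1$, the approximations satisfy
\begin{equation}\label{phil}
t^\ell\,\by_{\ell,m}(t)=\int_0^t\frac{(t-u)^{\ell-1}}{(\ell-1)!}\,\by_{0,m}(u)\,du .
\end{equation}
To see this, integrate the residual of $\by_{0,m}$ from $0$ to $t$, $\ell$ times. The result is $t^\ell$ times the residual of the function defined by \eqref{phil}. That function thus meets the conditions of Step 2, which determine it uniquely.

More generally, let $f$ be completely monotone, that is, the Laplace transform of a positive measure $\nu$, and define
\begin{equation}\label{laplace}
f(\lambda)=\int_{[0,\infty)}e^{-u\lambda}\,d\nu(u),\qquad
{\bf f}_m=\int_{[0,\infty)}\by_{0,m}(u)\,d\nu(u).
\end{equation}
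For $f(\lambda)=\varphi_\ell(-t\lambda)$, equation \eqref{phil} gives ${\bf f}_m=\by_{\ell,m}(t)$. In general, ${\bf f}_m$ comes from interpolating $f$ at the zeros of $\Omega_m$, as in \cite{EEG}. The next result uses the constant sign of the residual for Hermitian matrices; compare \cite{EE,JAK}.

\begin{prop}\label{err}
Let $G_m\ge0$ be the convolution on $[0,\infty)$ of the functions $e^{-\theta u}$, one for each zero $\theta$ of $\Omega_m$, counted with multiplicity. Then, for $m\ge1$,
\begin{equation}\label{errrep}
e^{-tA}\bv-\by_{0,m}(t)=\int_0^tG_m(u)\,e^{-(t-u)A}\,du\;\Omega_m(A)\bv .
\end{equation}
If $z<\lambda_1$ and $f(z)<\infty$, then
\begin{equation}\label{errres}
\|f(A)\bv-{\bf f}_m\|_\gamma\le f(z)\,\rho_m(z)\,\|\bv\|_\gamma .
\end{equation}
\end{prop}

\begin{proof}
Taking Laplace transforms in Step 2 shows that $\by_{0,m}$ has the transform $\bx_m(-s)$, $s>0$. By \eqref{res}, the error has the transform $(A+sI)^{-1}\Omega_m(A)\bv/\Omega_m(-s)$. Since $1/\Omega_m(-s)$ is the transform of $G_m$, we get \eqref{errrep}. The norm of the integral in \eqref{errrep} is at most
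\[
e^{-tz}\int_0^\infty G_m(u)e^{uz}\,du=\frac{e^{-tz}}{\Omega_m(z)} .
\]
Integration against $\nu$ gives \eqref{errres}.
\end{proof}

\section{The deflation effect of thick restarting}

In this section, we replace $\lambda_1$ by $a$ in the rate of \eqref{cheb}. We assume that $q\ge1$.

\subsection{An energy inequality for the exactly deflated problem}

Let $P(\lambda)=\prod_{i\le q}(\lambda_i-\lambda)$. This polynomial annihilates the small eigenvalues. For $b<a$, we use the list of $2q+1$ nodes
\[
X=(\lambda_1,\lambda_1,\ldots,\lambda_q,\lambda_q,b),
\]
and write $h[X]$ for the divided difference of a function $h$ at these nodes.

Combining Gauss quadrature with one-sided Hermite interpolation is a classical device of Markov and Stieltjes \cite{Sze,GM}. Here we interpolate the reciprocal of $\omega_m^2$, which changes from cycle to cycle.

\begin{lemma}\label{key}
Let $g_m=\omega_m^{-2}$. For every $b<a$ and $m\ge1$,
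\begin{equation}\label{energy}
g_m[X]\int_{[a,L]}\frac{P(\lambda)^2\,\omega_m(\lambda)^2}{\lambda-b}\,d\mu
\;\le\;\int_{[a,L]}\frac{d\mu}{\lambda-b}.
\end{equation}
\end{lemma}

\begin{proof}
Call $h$ admissible if it is a finite, possibly empty, product of factors $1/(\xi-\lambda)$ with $\xi\ge a$. All derivatives of such a function are nonnegative on $(-\infty,a)$, and so are its divided differences there. Let $S_h$ be its Hermite interpolant at $X$, of degree at most $2q$. For $\lambda\ge a$, every term of the Newton form of $S_h$ is nonnegative. Keeping the last term gives
\begin{equation}\label{newton}
S_h(\lambda)\ge h[X]\,P(\lambda)^2\ge0,\qquad\lambda\ge a .
\end{equation}
Next, let $\tilde h=h/(\xi-\lambda)$ with $\xi\ge a$. The polynomial $(\xi-\lambda)S_{\tilde h}-S_h$ has degree at most $2q+1$, and it vanishes at $X$, counted with multiplicity. Its coefficient of $\lambda^{2q+1}$ is $-\tilde h[X]$. Hence
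\begin{equation}\label{onestep}
(\xi-\lambda)S_{\tilde h}(\lambda)-S_h(\lambda)=-\tilde h[X]\,P(\lambda)^2(\lambda-b).
\end{equation}

By Proposition \ref{struct}, every $g_j$ is admissible. Write $S_j=S_{g_j}$, so that $S_0=1$. Fix a cycle $j\ge1$, and list its discarded values, each twice, as $\xi_1,\ldots,\xi_{2p}$. Put $h_0=g_{j-1}$ and $h_i=h_{i-1}/(\xi_i-\lambda)$. Then $h_{2p}=g_j$, and repeated use of \eqref{onestep} gives
\begin{equation}\label{F}
F_j:=\frac{\sigma_j^2S_j-S_{j-1}}{\lambda-b}
=-P^2\sum_{i=1}^{2p}h_i[X]\prod_{r<i}(\xi_r-\lambda).
\end{equation}
Thus $F_j$ is a polynomial of degree at most $2q+2p-1=2k-1$.

We claim that $F_j\le0$ at all $k$ Ritz values of cycle $j$. A retained value is smaller than every $\xi_r$, so the right-hand side of \eqref{F} is nonpositive there. At a discarded value $\theta$ we have $\sigma_j(\theta)=0$ and $\theta>a>b$. Therefore $F_j(\theta)=-S_{j-1}(\theta)/(\theta-b)\le0$ by \eqref{newton}.

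These Ritz values are the Gauss nodes of $\mu_{j-1}$. Consequently $\int F_j\,\omega_{j-1}^2\,d\mu\le0$. Summing over $j$, we obtain
\[
\int H\,d\mu\le0,\qquad
H:=\sum_{j=1}^mF_j\,\omega_{j-1}^2=\frac{\omega_m^2S_m-1}{\lambda-b}.
\]
By \eqref{F}, the polynomial $H$ vanishes at $\lambda_1,\ldots,\lambda_q$. So the integral may be restricted to $[a,L]$, where \eqref{newton} gives \eqref{energy}.
\end{proof}

For $z<\lambda_1$, define
\begin{equation}\label{kappa}
\kappa=\kappa(z)=\frac{L-z}{a-z},\qquad K=K(z)=\prod_{i=1}^q\frac{a-z}{\lambda_i-z}.
\end{equation}
The number $\kappa>1$ bounds the condition number of $A-zI$ after exact deflation. The lemma implies that the residual decays as fast as the polynomial $\omega_m/\omega_m(z)$ does at any fixed point just below $a$.

\begin{prop}\label{filter}
Let $z<\lambda_1$, $0<\delta<1$ and $b=a-\delta(a-z)$. Then, for $m\ge1$,
\begin{equation}\label{boundA}
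\rho_m(z)\le4^qK\sqrt{\kappa/\delta}\;\frac{\omega_m(b)}{\omega_m(z)} .
\end{equation}
\end{prop}

\begin{proof}
Write $g=g_m$ and $d=b-z>0$. Note that $g(z)/g(b)=(\omega_m(b)/\omega_m(z))^2$. If $g(b)<16^qg(z)$, then \eqref{cheb} gives
\[
\rho_m(z)^2\le\frac{L-z}{\lambda_1-z}\le\kappa K\le16^q\kappa K\,\frac{g(z)}{g(b)},
\]
and \eqref{boundA} follows because $K\ge1$.

Suppose now that $g(b)\ge16^qg(z)$. Let $c_j\ge0$ be the Taylor coefficients of $g$ at $z$. The series converges at $b$, since the poles of $g$ exceed $a$. As $g$ is log-convex on $(-\infty,a)$,
\[
\sum_{j<2q}c_jd^{\,j}\le2^{2q-1}g(z+d/2)\le2^{2q-1}\sqrt{g(z)g(b)}\le\tfrac12g(b).
\]
Divided differences of $g$ are nondecreasing in each node, and $z<\lambda_i$. Hence
\begin{equation}\label{dd}
g[X]\ge g[\underbrace{z,\ldots,z}_{2q},b]=d^{-2q}\sum_{j\ge2q}c_jd^{\,j}\ge\frac{g(b)}{2(a-z)^{2q}} .
\end{equation}

If $\deg Q<q$, then $\int\pi_mQ\,d\mu_m=\int(\pi_m\sigma_m)(\sigma_mQ)\,d\mu_{m-1}=0$. So $\pi_m$ has the least norm in $L^2(\mu_m)$ among polynomials of degree $q$ with its leading coefficient. Comparing it with $P$ and using Lemma \ref{key}, we find
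\[
\|\Omega_m(A)\bv\|_\gamma^2\le\int_{[a,L]}P^2\omega_m^2\,d\mu
\le\frac{L-b}{a-b}\,\frac{\|\bv\|_\gamma^2}{g[X]}
\le\frac{\kappa}{\delta}\,\frac{\|\bv\|_\gamma^2}{g[X]} .
\]
Divide by $\Omega_m(z)^2=\pi_m(z)^2/g(z)$, and use $\pi_m(z)\ge P(z)$ and \eqref{dd}. This gives $\rho_m(z)^2\le2K^2(\kappa/\delta)\,g(z)/g(b)$, which implies \eqref{boundA}.
\end{proof}

\subsection{A convergence bound that is uniform in the starting vector}

Estimate \eqref{boundA} is weak when the discarded values stay far from $a$. In that case, however, $\omega_m$ also varies slowly to the left of $z$, and we can use \eqref{cheb} at a distant shift $\zeta$. A weighted geometric mean of the two estimates eliminates $\omega_m$. Define
\[
\eta(\kappa)=\sup_{x>0}\frac{\log C_p(1+2x/\kappa)}{1+x},\qquad
\eta_*(\kappa)=\log C_p\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
Here $\eta_*$ is the Chebyshev exponent for $p$ conjugate gradient steps on the exactly deflated problem. We can now state the main theorem.

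\begin{theorem}\label{main}
Let $A$ be Hermitian and satisfy \eqref{spec}, and let $p,q\ge1$ and $\gamma\ge0$. Let $z<\lambda_1$, take $\kappa$ and $K$ from \eqref{kappa}, and put $\eta=\eta(\kappa)$. Then, for every starting vector $\bv$ and every cycle $m\ge1$ of Algorithm \ref{alg},
\begin{equation}\label{mainbound}
\rho_m(z)\le B_m(z):=3\cdot5^q\,K\sqrt{\kappa\,(1+m\eta)}\;e^{-m\eta}.
\end{equation}
Consequently, for all $\ell\ge0$ and $t>0$,
\begin{equation}\label{mainphi}
\|\varphi_\ell(-tA)\bv-\by_{\ell,m}(t)\|_\gamma\le\varphi_\ell(-tz)\,B_m(z)\,\|\bv\|_\gamma ,
\end{equation}
and $\|f(A)\bv-{\bf f}_m\|_\gamma\le f(z)B_m(z)\|\bv\|_\gamma$ for every $f$ in \eqref{laplace} with $f(z)<\infty$. The exponent satisfies
\begin{equation}\label{rates}
\eta\ge\frac{\kappa-1}{2\kappa}\,\eta_*(\kappa),\qquad
\eta\ge\frac{2p^2}{(p+\sqrt\kappa)^2}\ge\frac{\kappa-1}{(p+\sqrt\kappa)^2}\,\eta_*(\kappa).
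\end{equation}
\end{theorem}

\begin{proof}
Fix $x>0$ and $0<\delta<1$, and put $\zeta=z-x(a-z)$ and $b=a-\delta(a-z)$. By \eqref{res} and $\theta_i^{(m)}>\lambda_i$,
\[
\rho_m(z)=\rho_m(\zeta)\,\frac{\Omega_m(\zeta)}{\Omega_m(z)}
\le\rho_m(\zeta)\,\frac{\omega_m(\zeta)}{\omega_m(z)}\prod_{i=1}^q\frac{\lambda_i-\zeta}{\lambda_i-z}.
\]
Since $a-\zeta=(1+x)(a-z)$, the last product is at most $K(1+x)^q(\lambda_1-\zeta)/(a-\zeta)$. Moreover,
\[
\sqrt{\frac{L-\zeta}{\lambda_1-\zeta}}\;\frac{\lambda_1-\zeta}{a-\zeta}\le\sqrt{\frac{L-\zeta}{a-\zeta}}\le\sqrt\kappa,
\qquad \frac{\lambda_1-\zeta}{L-\lambda_1}\ge\frac x\kappa .
\]
Thus \eqref{cheb} yields
\begin{equation}\label{boundB}
\rho_m(z)\le(1+x)^qK\sqrt\kappa\;C_p(1+2x/\kappa)^{-m}\,\frac{\omega_m(\zeta)}{\omega_m(z)} .
\end{equation}

Let $\alpha=(1-\delta)/(1-\delta+x)$. Then
\[
z=\alpha\zeta+(1-\alpha)b,\qquad \frac{1-\delta}{1+x}\le\alpha\le\frac1{1+x}.
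\]
The function $\log\omega_m$ is concave on $(-\infty,a)$, so $\omega_m(\zeta)^\alpha\omega_m(b)^{1-\alpha}\le\omega_m(z)$. The arithmetic-geometric mean inequality gives $4^{1-\alpha}(1+x)^\alpha\le4(1-\alpha)+\alpha(1+x)\le5$. Multiply the $\alpha$-th power of \eqref{boundB} by the $(1-\alpha)$-th power of \eqref{boundA}. We get
\[
\rho_m(z)\le5^qK\sqrt{\kappa/\delta}\;\exp\Big(-(1-\delta)\,m\,\frac{\log C_p(1+2x/\kappa)}{1+x}\Big).
\]
Optimize over $x$ and take $\delta=1/(2+2m\eta)$. Since $\sqrt{2e}<3$, this proves \eqref{mainbound}. The error bounds follow from Proposition \ref{err}.

For the first inequality in \eqref{rates}, take $x=1$ and use that $y\mapsto\log C_p(1+y)$ is concave and vanishes at $0$. For the second, take $x=\sqrt\kappa/p$ and use the lower bound in \eqref{logC}. The upper bound in \eqref{logC} gives $\eta_*\le2p^2/(\kappa-1)$, which is the third.
\end{proof}

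\begin{rem}
The bound contains no angle between $\bv$ and an eigenvector, no residual of a retained vector, and no reciprocal of a gap. The small eigenvalues enter only through $K$, so they cause a delay and do not affect the rate. The classical outlier bound for unrestarted conjugate gradients has a similar factor, with $L$ in place of $a$ \cite{AL}. If $z\le0$ and $\lambda_i\ge a\,(i/(q+1))^\beta$ with $\beta>0$, as Weyl's law suggests for elliptic operators, then $K\le e^{\beta(q+1)}$.
\end{rem}

\begin{rem}
Let $\lambda_1>0$. For $\gamma=0$ and $z=0$, inequality \eqref{mainbound} bounds the residual of the linear solver Lan-DR \cite{AMNW}. The proofs are unchanged if $I+\gamma A$ is replaced by $A$, which covers Minres-DR for positive definite systems. For a Stieltjes function $f$, such as $\lambda^{-1/2}$, take $z=\lambda_1/2$. Then $f(z)\le2f(\lambda_1)$, $\kappa\le2L/a$ and $K\le\prod_i(2a/\lambda_i)$. Thus the deflated restarting method of \cite{EEG} converges at a rate governed by $L/a$, whereas the rate in \cite{FGS} is governed by $L/\lambda_1$.
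\end{rem}

\section{The cost of thick restarting}

In this section, we turn the error bounds into operation counts and show that the counts are attained.

\subsection{Upper bounds}

There are two ways to choose the shift in \eqref{errres}. A distant shift exploits the decay of the exponential and needs no deflation. The shift $z=-1/t$ exploits deflation.

\begin{theorem}\label{upper}
Let $A$ be Hermitian and satisfy \eqref{spec}, and let $t>0$ and $0<\eps\le1$. Then
\[
\|\varphi_\ell(-tA)\bv-\by_{\ell,m}(t)\|_\gamma\le\eps\|\bv\|_\gamma\qquad\text{for all }\ell\ge0
\]
if either of the following conditions holds:
\begin{enumerate}
\item[(i)] $q\ge0$ and $m\ge\frac12\big(\sqrt{tL}/p+\sqrt{Y}\big)^2$, where $Y=1+\log(1/\eps)+\frac12\log(1+p\sqrt{tL})$.
\item[(ii)] $q\ge1$ and $m\ge\frac12\big(\sqrt{L/a}/p+1\big)^2\big(Z+\log(1+Z)\big)$, where
\[
Z=\log\Big(\frac{9\sqrt{L/a}}{\eps}\Big)+\sum_{i=1}^q\log\frac{5(1+ta)}{1+t\lambda_i}.
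\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\varphi_\ell(y)\le e^y$ for $y\ge0$. By \eqref{errres}, \eqref{cheb} and \eqref{logC}, for any $s>0$ the error is at most
\[
\sqrt{1+L/s}\;\exp\Big(st-\frac{2mp^2s}{L+p^2s}\Big)\|\bv\|_\gamma .
\]
Take $s=\sqrt{LY/t}/p$. Then $L/s\le p\sqrt{tL}$, and condition (i) says that the exponent is at most $-Y$. This proves the first case.

For (ii), use \eqref{mainphi} with $z=-1/t$. Then $\kappa\le L/a$, and \eqref{rates} gives $m\eta\ge Z+\log(1+Z)$. The function $\sqrt{1+y}\,e^{-y}$ decreases for $y\ge0$, and it is at most $e^{-Z}$ at $y=Z+\log(1+Z)$. Since $3e<9$, the result follows.
\end{proof}

\subsection{Slowly converging examples}

Restarted conjugate gradients have periodic residual directions when the matrix has one more eigenvalue than the restart length \cite{For}. With thick restarting, the moving retained values disturb this periodicity. The following proposition shows that the disturbances telescope.

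Let $a=c_0<\cdots<c_p=L$ be the extremal points of $C_p$, transplanted to $[a,L]$, and let
\[
A={\rm diag}(\lambda_1,\ldots,\lambda_q,c_0,\ldots,c_p),\qquad W(\lambda)=\det(\lambda I-A).
\]
Choose numbers $\theta_i$ with $\lambda_1<\theta_1<\lambda_2<\cdots<\lambda_q<\theta_q<a$. Let $\chi$ be the monic polynomial whose zeros are these numbers and the $p$ zeros of the transplanted $C_p$. Index the entries of $\bv$ by the eigenvalues $x$, and define
\begin{equation}\label{example}
v_x=\big((1+\gamma x)\,|\chi(x)W'(x)|\big)^{-1/2},\qquad
\delta=\sum_{i=1}^q\log\frac{a-\lambda_i}{a-\theta_i}.
\end{equation}
The case $q=0$, where $\delta=0$, is included.

\begin{prop}\label{slow}
For this $A$ and $\bv$, we have $\theta_i^{(1)}=\theta_i$ for $i\le q$. For all $m\ge1$ and $z\le a$,
\begin{equation}\label{slowbd}
\log\frac{\sigma_m(z)}{\sigma_m(a)}\le e^\delta\log C_p\Big(1+2\,\frac{a-z}{L-a}\Big),
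\qquad
\sum_{i>q}\frac1{\theta_i^{(m)}-a}\le\frac{2p^2e^\delta}{L-a}.
\end{equation}
\end{prop}

\begin{proof}
Consider positive weights $w_x$ on the $k+1$ eigenvalues. A linear functional on these points that annihilates all polynomials of degree below $k$ is a multiple of the $k$-th divided difference. Hence a polynomial $Q$ of degree $k$ is the $k$-th orthogonal polynomial if and only if $w_xQ(x)W'(x)$ is independent of $x$.

The zeros of $\chi$ interlace the eigenvalues, so $\chi(x)W'(x)$ has constant sign. By \eqref{example}, the Ritz values of the first cycle are therefore the zeros of $\chi$. Now apply the criterion to cycles $m$ and $m+1$, whose weights differ by the factor $\sigma_m(x)^2$. Dividing the two relations shows that
\begin{equation}\label{invol}
\sigma_m(x)\,\sigma_{m+1}(x)\,\frac{\pi_{m+1}(x)}{\pi_m(x)}\quad\text{is independent of the eigenvalue }x .
\end{equation}

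For $0\le j\le p$, put
\[
u_{m,j}=\log\Big|\frac{\sigma_m(c_j)}{\sigma_m(a)}\Big|,\qquad
U_{m,j}=\sum_{i=1}^q\log\frac{c_j-\theta_i^{(m)}}{a-\theta_i^{(m)}} .
\]
Then $u_{1,j}=0$, and \eqref{invol} gives $u_{m,j}+u_{m+1,j}=U_{m,j}-U_{m+1,j}$. The right-hand side is nonnegative, because $U_{m,j}$ is nondecreasing in each retained value and these values do not increase with $m$. Therefore
\[
|u_{m,j}|\le U_{1,j}-U_{m,j}\le\sum_{i=1}^q\log\frac{a-\theta_i^{(m)}}{a-\theta_i}\le\delta .
\]

The zeros of $\sigma_m$ interlace the $c_j$, so $\sigma_m(c_j)$ has sign $(-1)^j$. Let $l_j$ be the Lagrange basis for $c_0,\ldots,c_p$. For $z\le a$ we have $(-1)^jl_j(z)\ge0$ and $l_0(z)\ge1$. Also, $\sum_j|l_j(z)|$ equals $T:=C_p(1+2(a-z)/(L-a))$. Since $u_{m,0}=0$, Bernoulli's inequality gives
\[
\frac{\sigma_m(z)}{\sigma_m(a)}=\sum_je^{u_{m,j}}|l_j(z)|
\le l_0(z)+e^\delta\big(T-l_0(z)\big)\le1+e^\delta(T-1)\le T^{e^\delta}.
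\]
This is the first inequality in \eqref{slowbd}. Divide it by $a-z$ and let $z\uparrow a$ to obtain the second.
\end{proof}

\begin{rem}\label{sharp}
For $q\ge1$, the entry of \eqref{res} at the eigenvalue $a$ gives $\rho_m(z)\ge c\exp(-e^\delta m\eta_*(\kappa))$ in this example, with $c>0$ independent of $m$. For any prescribed $\lambda_1,\ldots,\lambda_q,a,L$, the number $\delta$ can be made arbitrarily small. So the exponent in \eqref{mainbound} cannot be replaced by anything larger than $\eta_*$. By \eqref{rates}, it is optimal within a factor $2\kappa/(\kappa-1)$, and within a factor $1+o(1)$ as $\kappa/p^2\to\infty$.
\end{rem}

\subsection{The worst-case number of matrix-vector products}

Fix $k>q\ge1$ and $\ell\ge0$. Let $\mathcal A$ be the class of Hermitian matrices, of any order, with spectrum in $[0,L]$ and at most $q$ distinct eigenvalues below $a$. For $A\in\mathcal A$ and $\bv\ne{\bf 0}$, count the matrix-vector products that Algorithm \ref{alg} uses up to the first cycle with
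\[
\|\varphi_\ell(-tA)\bv-\by_{\ell,m}(t)\|_2\le\eps\|\bv\|_2 .
\]
Let $N_{\rm thick}$ be the supremum of this count over $A$ and $\bv$. Let $N_{\rm plain}$ be the supremum over the same class when the basis size is still $k$ but no vectors are retained.

\begin{theorem}\label{law}
Let $k,q,\ell$ be fixed. Let $t,a,L,\eps,\gamma$ vary so that $ta\ge1$, $0\le\gamma\le t$, and
\begin{equation}\label{regime}
\frac La\to\infty,\qquad \frac{\log(tL)}{\log(1/\eps)}\to0,\qquad \frac{\log(1/\eps)}{tL}\to0,
\end{equation}
with $0<\eps<1$. Then
\[
N_{\rm thick}=(1+o(1))\,\frac{L}{2(k-q)}\,\min\Big\{t,\frac{\log(1/\eps)}a\Big\},
\qquad
N_{\rm plain}=(1+o(1))\,\frac{tL}{2k}.
\]
\end{theorem}

\begin{proof}
Note that $tL\to\infty$ and $\eps\to0$. Put $t_*=\min\{t,\log(1/\eps)/a\}$.

\emph{Upper bounds.} Every $A\in\mathcal A$ satisfies \eqref{spec}, after adding points to the list of $\lambda_i$ if necessary. Apply Theorem \ref{upper} with $\eps/\sqrt{1+tL}$ in place of $\eps$, which converts the norms. By \eqref{regime} and $L/a\le tL$, both $Y$ and $Z$ equal $(1+o(1))\log(1/\eps)$, uniformly over $\mathcal A$. Condition (i) then requires $(1+o(1))\,tL/(2p^2)$ cycles, and condition (ii) requires $(1+o(1))L\log(1/\eps)/(2p^2a)$ cycles. Multiplying by $p$ gives the bound for $N_{\rm thick}$. Condition (i), with no retained vectors and $p=k$, gives the bound for $N_{\rm plain}$.

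\emph{Lower bound for thick restarting.} Fix $0<\vartheta<1/2$. Below, $c$ denotes positive constants that depend only on $k$, $q$, $\ell$ and $\vartheta$. Use the example \eqref{example} with
\[
\lambda_i=(i-1)\Delta,\qquad\theta_i=(i-\tfrac12)\Delta,\qquad\Delta=\frac{a}{q\,tL}.
\]
For large $tL$, all retained values are at most $\min\{1/t,a/2\}$, and $\delta\le1/(tL)\to0$. Each number $|\chi(x)W'(x)|$ is a product of $2k$ distances, all between $cL(tL)^{-2}$ and $L$. Hence
\begin{equation}\label{va}
v_a\ge c\,(tL)^{-2k-1}\|\bv\|_2 .
\end{equation}

Let $\Sigma$ be a sum of independent exponential random variables whose rates are the zeros of $\omega_m$. Its density is $\omega_m(0)$ times the convolution of the corresponding functions $e^{-\theta u}$. By \eqref{errrep} and \eqref{phil}, the entry of the error at the eigenvalue $a$ has modulus
\begin{equation}\label{entry}
v_a\,|\pi_m(a)|\,\frac{\omega_m(a)}{\omega_m(0)}\;t^{-\ell}\,\mathbb E\,h(t-\Sigma).
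\end{equation}
Here $h$ vanishes on the negative axis. On $[0,\infty)$ it is the convolution of $e^{-au}$, the $q$ functions $\exp(-\theta_i^{(m)}u)$ with $i\le q$, and $\ell$ copies of the constant $1$.

The last $q+\ell$ factors have rates in $[0,1/t]$. Since $ta\ge1$, we have for $\vartheta t\le u\le t$
\[
h(u)\ge e^{-1}\int_0^{\vartheta/(2a)}e^{-aw}\,\frac{(u-w)^{q+\ell-1}}{(q+\ell-1)!}\,dw\ge c\,\frac{t^{q+\ell-1}}a .
\]
Together with $|\pi_m(a)|\ge(a/2)^q$, this shows that $|\pi_m(a)|\,t^{-\ell}h(u)\ge c\,(ta)^{q-1}\ge c$ for such $u$.

Put $\tau=2mp^2e^\delta/(L-a)$. The second inequality in \eqref{slowbd} gives
\[
\mathbb E\,\Sigma\le\tau,\qquad \frac{\omega_m(a)}{\omega_m(0)}\ge e^{-a\tau}.
\]
Suppose that $\tau\le(1-2\vartheta)t_*$. Then $e^{-a\tau}\ge\eps^{1-2\vartheta}$. By Markov's inequality, $\Sigma\le(1-\vartheta)t$ with probability at least $\vartheta$. From \eqref{va} and \eqref{entry}, the error is at least
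\[
c\,(tL)^{-2k-1}\eps^{1-2\vartheta}\|\bv\|_2 ,
\]
which eventually exceeds $\eps\|\bv\|_2$ by \eqref{regime}. So the tolerance is not met in any cycle $m\le(1-2\vartheta)t_*(L-a)/(2p^2e^\delta)$. Since $\vartheta$ is arbitrary, the lower bound for $N_{\rm thick}$ follows.

\emph{Lower bound for plain restarting.} Use \eqref{example} with no retained vectors, $p=k$, and the interval $[0,L]$. The second eigenvalue is $L\sin^2(\pi/(2k))$, so the matrix eventually belongs to $\mathcal A$. We have $v_0\ge c\|\bv\|_2$ and $\mathbb E\,\Sigma\le2mk^2/L$. The entry of the error at the eigenvalue $0$ equals
\[
\frac{v_0}{\ell!}\;\mathbb E\big[(1-\Sigma/t)^\ell\,{\bf 1}_{\{\Sigma\le t\}}\big].
\]
By Markov's inequality, it is at least $c\|\bv\|_2$ as long as $2mk^2/L\le(1-2\vartheta)t$. This completes the proof.
\end{proof}

\begin{rem}
In the regime \eqref{regime}, Theorem \ref{law} gives
\[
\frac{N_{\rm thick}}{N_{\rm plain}}=(1+o(1))\,\frac{k}{k-q}\,\min\Big\{1,\frac{\log(1/\eps)}{ta}\Big\}.
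\]
If $ta\le\log(1/\eps)$, retaining vectors increases the worst-case cost by the factor $k/(k-q)$. Beyond this point, the leading term of the cost no longer grows with $t$. The two strategies break even at $ta=\frac{k}{k-q}\log(1/\eps)$. The leading terms are the same for TRA and for TRHA with $\gamma\le t$.
\end{rem}

\begin{rem}
Example 6.2 of \cite{WZX} is Hermitian, with $tL\approx5\times10^4$, $k=30$ and $q=5$. Its starting vector excites only the modes with two odd indices. This gives $ta\approx12$, which is below $\log10^8\approx18$. The leading term in Theorem \ref{law} is then about $1000$, and the counts reported there for TRHA range from $1030$ to $1455$. The comparison is only indicative, since that experiment stops on the residual norm and is not a worst case.
\end{rem}

\begin{rem}
Two questions remain open. We do not know whether $\eta$ can be replaced by $\eta_*$ in \eqref{mainbound} with constants that are still independent of $\bv$. Also, Lemma \ref{key} depends on real Ritz values and positive Gauss weights, so our results make no claim about non-Hermitian matrices.
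\end{rem}

\end{document}
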